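# Policy Learning When Applicants Watch the Magician

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential program is *arrival-neutral* if all eligible applicants have the same treatment probability in every fixed arrival order. We ask what can be promised when arrival times respond to earlier decisions. The conservative magician, which is optimal for fixed orders, can then be gamed. We find the largest probability that no choice of timing can alter, and show that no rule can offer more even as a lower bound. With unit costs, it is one minus the Erlang loss probability. We also obtain the entire guarantee curve when costs differ across environments. If expected cost equals the budget, its value is exactly $3/10$, against $1/(3+e^{-2})\approx0.319$ for fixed orders. The construction closes the gap between $1/4$ and $3/10$ left by Aminian et al. (2026) for stationary knapsack schemes. Eligibility can be learned under these rules at the usual rate.

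Keywords: treatment choice; capacity constraints; strategic timing; online contention resolution; Erlang loss formula.

## 1 Introduction

A program with few places often has to answer each application before it sees the next. Ikegami (2026) requires such a program to respect its capacity on every realization and to give all eligible applicants one treatment probability, whatever their order. With $k$ slots and at most $B$ eligible applicants in expectation, the largest probability that can always be promised is a curve $\Gamma_k(B)$. The conservative magician of Alaei (2012) attains it, and the curve becomes the weight on estimated gains when eligibility is learned from an experiment.

That analysis fixes the order before the program opens. Yet applicants can often see how the allocation is going. A training provider may display its remaining places, and a caseworker may hold a file for a week after hearing of several acceptances. Equal chances at every position do not imply equal chances for someone who chooses her position after watching. Nor can the program promise the same chance after every history, since some histories leave no slot.

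We study the requirement that lies between these two. A rule is *timing-proof* if an eligible applicant's treatment probability is the same however arrival times respond to the history. Section 2 defines this requirement and a much weaker one, a *timing floor*. Our constructions satisfy the first, and our impossibility results apply to the second.

Section 3 considers unit costs. In a large oversubscribed program run by the conservative magician, an applicant who watches the remaining slots can make her treatment almost certain. The best guarantee that survives timing is

$$
\Theta_k(B)=\frac{\mathbb P\{\mathrm{Poisson}(B)\le k-1\}}{\mathbb P\{\mathrm{Poisson}(B)\le k\}}. \tag{1}
$$

A rule with the magician's information attains it (Theorem 1).

Section 4 lets costs differ, an extension proposed in the conclusion of Ikegami (2026). Suppose each environment has its own cost, and treating everyone eligible would cost $\beta$ times the budget in expectation. The best guarantee is exactly

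$$
\Lambda(\beta)=\min\left\{\frac1{2+\beta},\ \frac{1+2\beta}{1+(1+2\beta)^2}\right\}, \tag{2}
$$

so that $\Lambda(1)=3/10$ (Theorem 2). We also give guarantees for costs that depend on covariates and for several budgets. Section 5 uses these probabilities as weights in empirical welfare maximization (EWM).

**Related literature.** The learning problem belongs to statistical treatment choice under constraints (Manski, 2004; Kitagawa and Tetenov, 2018; Sun, 2026). Buchbinder et al. (2014) and Arsenis and Kleinberg (2022) study selection probabilities that do not depend on arrival position. In the terminology of online contention resolution (Feldman et al., 2021), our arrival orders are chosen by an *online adversary*. Dinev and Weinberg (2023) prove an impossibility result for a stronger adversary, who knows future eligibility.

The closest work is Aminian et al. (2026). They introduce *stationary* schemes, under which the whole distribution of the treated set is independent of the order. Their schemes withstand adaptive orders, and they remark that stationarity removes advantages from timing. For unit costs they attain (1) when all eligibility probabilities are known beforehand, and show that $\Theta_k(k)$ is optimal among stationary schemes. They also announce a construction for Poisson arrivals. For unequal costs they attain $1/(2+2\beta)$, and show that no stationary scheme guarantees more than $3/10$ at $\beta=1$.

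We go beyond these results in two directions. Our construction for unequal costs is stationary, improves their guarantee at every $\beta>0$, and is optimal. Our upper bounds hold for all rules, with no restriction on the joint distribution of treatments. Thus, in both problems, protecting a single applicant against bad timing costs as much in the worst case as full stationarity.

Jiang et al. (2025) obtain the fixed-order constants $\Gamma_k(k)$ and $1/(3+e^{-2})$. Section 2 of their June 2022 preprint describes these guarantees as also holding against an online adversary. Our theorems show that this cannot be read as a guarantee to each named applicant from a rule that does not know the adversary's strategy. Their fixed-order results are unaffected. We use their hard knapsack instance and their idea of dividing spending into three ranges.

## 2 Setting

We keep the population model of Ikegami (2026) and change how the order is formed.

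### 2.1 Applicants and schedules

There is a *roster* of applicants named $1,\dots,n$. Applicant $i$ belongs to an observable environment $s_i\in\{1,\dots,S\}$, and has covariates $X_i$ and potential outcomes $Y_i(0),Y_i(1)\in[0,1]$. These vectors are independent across applicants, with distribution $P_{s_i}$. The planner knows the covariate distribution in each environment.

An eligibility rule $h=(h_s)$ gives the eligibility indicator $Z_i=h_{s_i}(X_i)$. We call $p_i=\mathbb P(Z_i=1)$ the applicant's *label*. We hold $h$ fixed until Section 5.

The *history* lists the names, covariates and treatment decisions of those who have arrived. A *schedule* chooses the next applicant as a function of the history and independent randomization. It does not see the covariates of those still waiting. In a *single-mover schedule*, all applicants but one arrive in a fixed order, and the remaining applicant, the *mover*, enters at a stopping time of their history. Every fixed order is such a schedule.

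An *implementation rule* chooses $A_i\in\{0,1\}$ when $i$ arrives, using the history, her name and covariates, and its own randomization. It must satisfy $A_i\le Z_i$ and respect capacity on every realization. It does not know the schedule.

### 2.2 Timing-proofness

**Definition 1.** An implementation rule is *timing-proof at level* $\gamma$ if

$$\mathbb P(A_i=1\mid X_i=x)=\gamma$$

for every schedule, every $i$, and almost every eligible $x$. It has *timing floor* $\gamma$ if the mover $i$ of every single-mover schedule has $\mathbb P(A_i=1\mid Z_i=1)\ge\gamma$ whenever $p_i>0$.

Restricting the first requirement to fixed orders gives arrival neutrality. The definition covers a mover who knows her own covariates, because her strategy is a stopping time for each value of them. It does not cover a population that sorts itself on privately known eligibility.

A planner might care only that nobody can gain from timing. Under arrival neutrality, this already implies a floor. The proof is in Appendix A.

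**Lemma 1 (No gain implies no loss).** *Suppose a rule treats each eligible applicant with probability $\gamma$ in every fixed order, and no eligible mover can obtain more than $\gamma$. Then the rule has timing floor $\gamma$.*

## 3 The magician under responsive arrivals

In this section each treatment uses one of $k$ slots, and $\sum_i p_i\le B$. Proofs are in Appendix B.

### 3.1 The conservative magician and its manipulation

Let $W_j$ be the number of slots used before position $j$ of a fixed order. Let $\theta_j$ be the smallest $w$ with $\mathbb P(W_j\le w)\ge\gamma$. The $\gamma$-conservative magician treats an eligible applicant if $W_j<\theta_j$ and refuses her if $W_j>\theta_j$. At equality it randomizes so that her overall probability is $\gamma$.

The level $\Gamma_k(B)$ is feasible and satisfies $0\le\min\{1,k/B\}-\Gamma_k(B)\le(k+3)^{-1/2}$ (Ikegami, 2026, Corollary 1 and Proposition B.2). An applicant who can compute the thresholds, however, need only wait until usage falls below one of them.

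**Proposition 1 (Gaming the magician).** *Consider one environment with a fixed label $p\in(0,1)$. Let $k\to\infty$ with $np/k\to\rho>1$, so that $\Gamma_k(np)\to1/\rho$. Under the $\Gamma_k(np)$-conservative magician, an eligible mover who observes only her position and the number of slots used can obtain treatment probability $1-e^{-\Omega(k)}$.*

### 3.2 The guarantee curve

To remove this opportunity, we make the probability currently on offer a martingale. Define $\Theta_r(t)$ by (1) for $r\ge1$ and $t\ge0$, and put $\Theta_0=0$.

**Definition 2 (Erlang magician).** The state consists of the slots left $r$, the label mass left $t$, and the current offer $g$. It starts at $(k,B,\Theta_k(B))$. An applicant with label $p$ is treated with probability $g$ if she is eligible. Let $r'$ be the number of slots left afterward, and set

$$
t'=t-p,\qquad g'=\frac{g\,\Theta_{r'}(t')}{pg\,\Theta_{r-1}(t')+(1-pg)\,\Theta_r(t')}. \tag{3}
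$$

Once $r=0$, the offer stays at zero.

Like the conservative magician, this rule needs only $k$, $B$, and each label as it arrives. Its offer can be posted publicly at all times.

**Theorem 1 (Unit costs).** *Let $k\ge1$ and $B>0$.*

*(i) On every roster with $\sum_i p_i\le B$, the Erlang magician respects capacity and is timing-proof at level $\Theta_k(B)$.*

*(ii) With $n$ applicants from one environment with label $p\in(0,1)$, the largest timing floor of any rule is*

$$
\frac{\mathbb P\{\mathrm{Binomial}(n-1,p)\le k-1\}}{\mathbb P\{\mathrm{Binomial}(n,p)\le k\}}.
$$

*For $p=B/n$ this tends to $\Theta_k(B)$. Hence no larger floor can be guaranteed on all rosters in (i), even if the roster is known.*

By Lemma 1, any arrival-neutral rule that promises more than the value in (ii) must reward some timing strategy. Table 1 shows that the cost of removing the reward is modest.

*Table 1: Guarantees when the expected number eligible equals capacity*

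| $k$ | 1 | 2 | 5 | 20 | 100 |
|---|---|---|---|---|---|
| Fixed orders, $\Gamma_k(k)$ | 0.5000 | 0.6148 | 0.7389 | 0.8621 | 0.9366 |
| Timing-proof, $\Theta_k(k)$ | 0.5000 | 0.6000 | 0.7151 | 0.8411 | 0.9243 |

*Notes:* The fixed-order values are from Ikegami (2026, Table F.1). The others evaluate (1).

## 4 Unequal costs

Now the budget is one, and treating applicant $i$ costs $c_{s_i}(X_i)\in(0,1]$. The cost is observed on arrival and takes finitely many values. The planner knows the roster, and

$$\sum_i\mathbb E[Z_i\,c_{s_i}(X_i)]\le\beta.$$

Proofs are in Appendix C.

### 4.1 The guarantee curve

Set $\kappa=1$ if all eligible applicants within each environment have the same cost. Otherwise, let $\kappa\le2$ be one plus the largest label among the environments in which that cost varies. Define

$$
\Lambda_\kappa(\beta)=\left(1+\max\left\{\kappa+\beta,\ 2\beta+\frac{\kappa^2}{\kappa+2\beta}\right\}\right)^{-1}.
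$$

Then $\Lambda_1$ is the curve $\Lambda$ in (2).

**Theorem 2 (Unequal costs).** *Let $\beta>0$.*

*(i) There is a rule that respects the budget and is timing-proof at level $\Lambda_\kappa(\beta)$. Under it, the distribution of the treated set is the same for every schedule.*

*(ii) For every $\gamma>\Lambda(\beta)$, there is a roster with $\kappa=1$, at most three environments, and expected cost at most $\beta$ on which no rule has timing floor $\gamma$.*

When costs are determined by environments, $\Lambda$ is therefore the exact guarantee curve for timing floors, for timing-proof rules, and for stationary schemes. For $\beta\le1/2$, the upper bound uses only a fixed order, so timing-proofness has no worst-case cost in that range.

When costs vary within environments, the guarantee at $\beta=1$ is at least $\Lambda_2(1)=1/4$. It tends to $3/10$ as the labels of those environments become small.

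### 4.2 Implementing the guarantee

A *claim* $e$ is an applicant together with one of her possible costs $c_e$. Let $p_e>0$ be the probability that she is eligible at that cost. An *allocation* $T$ is a set of claims, at most one per applicant, with total cost $c(T)\le1$. Write $T_{-i}$ for $T$ without any claim of applicant $i$.

Call a measure $\nu$ on allocations *admissible* if

$$
\nu(\{T:T=U\cup\{e\}\})\le p_e\,\nu(\{T:T_{-i}=U\}) \tag{4}
$$

for every applicant $i$, every claim $e$ of hers, and every allocation $U$ that omits her. With one claim per applicant, this is the implementability condition of Aminian et al. (2026), and the next lemma is a version of their implementation result.

**Lemma 2 (Implementation).** *For every admissible probability measure $\nu$, some rule produces an allocation with distribution $\nu$ under every schedule. If $\nu(e\in T)=\gamma p_e$ for all $e$, this rule is timing-proof at level $\gamma$.*

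The task is to find $\nu$. Put $q_i=1-p_i$ if applicant $i$ has exactly one claim, and $q_i=1$ otherwise. Suppose that every $q_i>0$; the remaining case follows by a limit. Let $i(e)$ be the owner of claim $e$. For a set $\mathcal A$ of *active* claims, define a probability measure on allocations $T\subseteq\mathcal A$ by

$$
\nu_{\mathcal A}(T)\propto\prod_{e\in T}\frac{p_e}{q_{i(e)}}. \tag{5}
$$

Such truncated product measures are standard in loss networks (Kelly, 1991). A single one favors cheap claims, which fit more often. We correct this by retiring each claim once it has received its share.

**Definition 3 (Retirement mixture).** Start with all claims active and $\xi=0$. In each round, add to $\xi$ the largest multiple of $\nu_{\mathcal A}$ that keeps $\xi(e\in T)\le p_e$ for all $e$. Remove from $\mathcal A$ the claims that reach equality. Repeat until none remains.

Each round retires at least one claim, and at the end $\xi(e\in T)=p_e$ for every $e$. The main step in Theorem 2 is to show that the total mass of $\xi$ is at most $1/\Lambda_\kappa(\beta)$.

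### 4.3 Small costs and several budgets

The value $3/10$ reflects the possibility that one applicant exhausts the budget. When individual costs are small, the guarantee approaches the best possible level, even with several resources.

**Proposition 2 (Several budgets).** *Suppose the roster is known and each of $d$ resources has budget $k$. A treatment uses an amount in $[0,1]$ of each resource, which may depend arbitrarily on covariates. Treating all eligible applicants would use at most $B$ of each resource in expectation. Let $m=\lceil\sqrt{2k\log(2d)}\rceil$, and suppose $2m<k$. Then some rule respects every budget and is timing-proof at a level of at least*

$$\min\{1,k/B\}\,(1-2m/k)\,(1-1/m).$$

Aminian et al. (2026) obtain a loss of this order for zero–one consumption, with $d$ replaced by the number of resources used per applicant. The proposition allows fractional and covariate-dependent consumption.

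## 5 Timing-proof EWM

Timing-proofness restores the product form of welfare on which magician-adjusted EWM rests. Let $\mathcal H$ be a finite class of eligibility rules, fixed in advance. Let $\mathcal C$ be the known set of possible environment counts $(n_s)$, each summing to $n$. Define

$$
\mu_s(h)=\mathbb E_{P_s}[h_s(X)\{Y(1)-Y(0)\}],\qquad J(h)=\min_{(n_s)\in\mathcal C}\sum_sn_s\mu_s(h).
$$

With unit costs, let $\gamma(h)=\Theta_k(B(h))$, where $B(h)$ is the largest expected number eligible over $\mathcal C$. With unequal costs and a known roster, let $\gamma(h)$ be the level of the rule in Theorem 2 or Proposition 2.

For each environment, the planner has $N$ independent experimental observations from $P_s$, independent of the deployment. Treatment in the experiment is randomized given covariates, with a known propensity in $[\eta,1-\eta]$. Let $\hat J$ be $J$ with each $\mu_s(h)$ replaced by its inverse-propensity-weighted mean, and choose

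$$\hat h\in\arg\max_{h\in\mathcal H}\gamma(h)\hat J(h).$$

**Corollary 1 (Policy learning under responsive arrivals).**

*(i) For every training sample, the implementation of $\hat h$ respects capacity and is timing-proof. Its expected total gain is $\gamma(\hat h)\sum_i\mu_{s_i}(\hat h)$ under every schedule.*

*(ii) With probability at least $1-\delta$,*

$$
\frac{\max_h\gamma(h)J(h)-\gamma(\hat h)J(\hat h)}{n}\le\frac2\eta\sqrt{\frac{2\log(2S|\mathcal H|/\delta)}N}.
$$

*(iii) With unit costs, every $h$ with $B(h)\le k$ and $J(h)\ge0$ satisfies $\gamma(h)J(h)\ge\{1-(k+3)^{-1/2}\}J(h)$.*

The proof is in Appendix D, and its statistical step follows Ikegami (2026). Both the regret bound and the explicit $1-(k+3)^{-1/2}$ welfare bound of that paper remain valid under the stronger requirement.

## 6 Conclusion

When applicants can observe earlier decisions, equal chances at each position no longer give equal chances to each person. The guarantee curve becomes $\Theta_k$ for unit costs and $\Lambda$ for costs that differ across environments. In both cases, an exactly common probability under all schedules is available at the highest level at which a floor can be guaranteed to one mover.

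We have not determined the best guarantee when costs vary within environments that have large labels. If expected cost equals the budget, it lies between $1/4$ and $3/10$.

## A Proof for Section 2

Fix a mover and an order of the other applicants. Let $\mathcal F_j$ be the history after $j$ others have arrived while she waits. Let $g_j$ be the probability, given $\mathcal F_j$ and her eligibility, that she is treated if she enters then. Her covariates are independent of this history, so a stopping time $\tau$ gives her probability $\mathbb E g_\tau$.

*Proof of Lemma 1.* By assumption, $\mathbb Eg_j=\gamma$ for every $j$. For $E\in\mathcal F_j$, entering at $j$ on $E$ and at $j+1$ otherwise gives

$$\gamma+\mathbb E[(g_j-g_{j+1})\mathbf 1_E].$$

This is at most $\gamma$ for every $E$, so $g_j\le\mathbb E[g_{j+1}\mid\mathcal F_j]$. The two sides have the same mean and are therefore equal. Thus $(g_j)$ is a martingale, and $\mathbb Eg_\tau=\gamma$ for every $\tau$. ∎

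## B Proofs for Section 3

### B.1 Gaming the magician

*Proof of Proposition 1.* Write $\gamma=\Gamma_k(np)$, and follow the process in which the mover comes last. Since $W_j\le W_{j+1}\le W_j+1$, the deterministic thresholds satisfy $\theta_1=0$ and $\theta_j\le\theta_{j+1}\le\theta_j+1$. No treatment occurs above the threshold, so $W_j\le\theta_j+1$ by induction. In particular,

$$\theta_n\ge\mathbb EW_n-1=\gamma p(n-1)-1.$$

Let $L=\lceil4\rho/p\rceil$, so that $\theta_n\ge3n/L$ for large $k$. Divide the other applicants into consecutive blocks of $L$, leaving fewer than $L$ over. Call the block at positions $j,\dots,j+L-1$ *steep* if $\theta_{j+L}\ge\theta_j+2$. The threshold rises by at most $L$ over a steep block and by at most one over any other block. Hence at least $n/L^2$ blocks are steep for large $k$.

If nobody in a steep block is eligible, then $W_{j+L}=W_j\le\theta_j+1<\theta_{j+L}$. Let the mover enter at the first position with $W_j<\theta_j$, or last if there is none. In the former case she is treated surely. Eligibility is independent across blocks, so she fails with probability at most $\{1-(1-p)^L\}^{n/L^2}$. ∎

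### B.2 The Erlang magician

**Lemma B.1.** *For $r\ge1$, $\Theta_r$ is nonincreasing, and $1/\Theta_r$ is convex with derivative $1-\Theta_{r-1}/\Theta_r$.*

The proof uses the classical concavity of $\Theta_r$ in $r$ (Messerli, 1972), which we verify along the way.

*Proof.* Write $\Delta_r=\Theta_r-\Theta_{r-1}$ and $D_r=\Delta_r-\Delta_{r+1}$. Differentiating

$$\Theta_r(t)=\sum_{j<r}\frac{t^j}{j!}\Big/\sum_{j\le r}\frac{t^j}{j!}$$

gives $\Theta_r'=-\Theta_r\Delta_r$. This yields the stated derivative and

$$
D_r'=\Theta_{r-1}D_{r-1}-(\Theta_{r+1}+\Delta_r)D_r,
$$

where the first term is absent for $r=1$. Since $D_r(0)\ge0$, induction on $r$ gives $D_r\ge0$. A nonnegative concave infinite sequence is nondecreasing, so $\Delta_r\ge0$ and $\Theta_r'\le0$.

Finally, $1/\Theta_1=1+t$. For $r\ge2$, the derivative of $\log(\Theta_{r-1}/\Theta_r)$ is $-D_{r-1}\le0$, so the derivative of $1/\Theta_r$ is nondecreasing. ∎

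*Proof of Theorem 1(i).* The label mass left is never negative. We show by induction that $0<g\le\Theta_r(t)$ while $r\ge1$. This holds initially. If it holds before an arrival, Lemma B.1 gives

$$
\frac1g\ge\frac1{\Theta_r(t'+p)}\ge\frac1{\Theta_r(t')}+p\left(1-\frac{\Theta_{r-1}(t')}{\Theta_r(t')}\right).
$$

Multiplying by $g\Theta_r(t')$ shows that the denominator in (3) is at least $g$. Hence $g'\le\Theta_{r'}(t')$, with $g'>0$ if $r'\ge1$ and $g'=0$ otherwise. The offers are therefore probabilities, and capacity is respected.

Whichever applicant the schedule chooses, a slot is used with conditional probability $pg$. By (3), the conditional mean of $g'$ is $g$. The offer is thus a martingale under every schedule. The number $\tau$ of arrivals before applicant $i$ is a bounded stopping time, and the process up to that time is independent of $X_i$. For almost every eligible $x$,

$$\mathbb P(A_i=1\mid X_i=x)=\mathbb Eg_\tau=\Theta_k(B).\qquad∎$$

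### B.3 The upper bound

Let $F_l$ be the distribution function of $\mathrm{Binomial}(l,p)$, and put $G_l(r)=F_l(r-1)/F_{l+1}(r)$ for integers $r\ge0$.

**Lemma B.2 (An unfavorable stopping time).** *Let $R_j\in\mathbb N_0$ and $g_j\in[0,1]$ be adapted to $(\mathcal F_j)_{j=0}^{n-1}$, with $g_j=0$ when $R_j=0$. Given $\mathcal F_j$, suppose $R_{j+1}=R_j-1$ with probability $pg_j$, and $R_{j+1}=R_j$ otherwise. Then some stopping time $\tau\le n-1$ satisfies*

$$\mathbb E[g_\tau\mid\mathcal F_0]\le G_{n-1}(R_0).$$

*Proof.* We have $G_l(0)=0$, and $G_0(r)=1$ for $r\ge1$. The identity $F_{l+1}(r)=pF_l(r-1)+(1-p)F_l(r)$ gives, for $r\ge1$,

$$
\frac1{G_l(r)}=p+(1-p)\frac{F_l(r)}{F_l(r-1)},\qquad 1-pG_l(r-1)=(1-p)\frac{F_l(r-1)}{F_{l+1}(r-1)}.
$$

Binomial distribution functions are log-concave, so the first formula shows that $G_l(r)$ is nondecreasing in $r$. Together, the two formulas give

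$$
G_{l+1}(r)=\frac{G_l(r)}{1+p\{G_l(r)-G_l(r-1)\}}. \tag{B.1}
$$

Define $v_{n-1}=g_{n-1}$ and $v_j=\min\{g_j,\mathbb E[v_{j+1}\mid\mathcal F_j]\}$. We claim that $v_j\le G_{n-1-j}(R_j)$. This is immediate if $j=n-1$ or $R_j=0$. Otherwise, put $l=n-2-j$ and $r=R_j$. Backward induction and $v_j\le g_j$ give

$$
v_j\le G_l(r)-pg_j\{G_l(r)-G_l(r-1)\}\le G_l(r)-pv_j\{G_l(r)-G_l(r-1)\}.
$$

By (B.1), $v_j\le G_{l+1}(r)$, as claimed. The process $v$ is a martingale until $\tau=\min\{j:v_j=g_j\}$, so $\mathbb E[g_\tau\mid\mathcal F_0]=v_0$. ∎

**Removing names.** A rule might try to recognize the mover by name. Given a rule with timing floor $\gamma$, secretly permute the names within each environment uniformly at random before applying it. Each fixed permutation preserves the floor, so the mixture does too.

Given the history and the permuted names already used, the permuted name of any waiting applicant is uniform over the unused names in her environment. Under the mixture, therefore, two waiting applicants from the same environment have the same conditional probability of treatment if they arrive next and are eligible. We assume this property in the upper bounds.

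*Proof of Theorem 1(ii).* Define $g_j$ as in Appendix A, and let $R_j$ be the number of slots left. By the property just established, the next non-mover is treated with conditional probability $pg_j$. Lemma B.2 bounds the floor by $G_{n-1}(k)$, which is the stated ratio. Appendix C.1 shows that it is attained. The limit follows from the Poisson approximation to the binomial distribution. ∎

## C Proofs for Section 4

### C.1 Admissible measures

*Proof of Lemma 2.* Call an applicant's *result* the claim granted to her, or the absence of one. When applicant $i$ presents claim $e$, treat her with probability

$$\frac{\nu(e\in T\mid\text{results of earlier applicants})}{p_e}.$$

Summing (4) over the allocations $U$ consistent with those results shows that this ratio is at most one.

Given the history and the schedule's choice of $i$, she presents $e$ with probability $p_e$. Her result therefore has its conditional distribution under $\nu$. It follows that the conditional $\nu$-probability of any fixed allocation, given the results so far, is a martingale. Its final value is the indicator that this allocation was produced, which proves the first assertion.

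The history before $i$ arrives is independent of $X_i$, and her treatment depends on $X_i$ only through $e$. Her treatment probability given $X_i$ is thus $\nu(e\in T)/p_e$. ∎

**Lemma C.1.** *The measure $\nu=\nu_{\mathcal A}$ is admissible. For every $e\in\mathcal A$ and $0\le y\le1-c_e$,*

$$
\nu(e\in T)\ge p_e\,\nu(T=\emptyset), \tag{C.1}
$$

$$
\nu\big(e\in T,\ c(T)-c_e\le y\big)\ge\frac{p_e}{\kappa}\,\nu\big(c(T)\le y\big). \tag{C.2}
$$

*Proof.* Let $i=i(e)$. By construction, $q_i\le1\le q_i+p_e$ and $q_i+p_i\le\kappa$. If $U\subseteq\mathcal A$ omits $i$ and $c(U)+c_e\le1$, then (5) gives

$$\nu(T=U\cup\{e\})=\frac{p_e}{q_i}\,\nu(T=U).$$

Given $T_{-i}=U$, the probability of $e$ is therefore at most $p_e/(q_i+p_e)\le p_e$. In all other cases the left side of (4) is zero. This proves admissibility, and taking $U=\emptyset$ proves (C.1).

Let $f$ be the probability that $T$ omits $i$ and costs at most $y$. The left side of (C.2) equals $p_ef/q_i$. Removing applicant $i$'s claim from an allocation lowers its cost, so

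$$\nu(c(T)\le y)\le(1+p_i/q_i)f\le\kappa f/q_i.$$

This proves (C.2). ∎

For $n$ applicants with label $p$ and cost $1/k$, (5) with all claims active is the law of independent Bernoulli variables conditioned on a sum of at most $k$. Each marginal is $pG_{n-1}(k)$. Lemma 2 therefore gives attainment in Theorem 1(ii).

### C.2 The mass of the retirement mixture

*Proof of Theorem 2(i).* Assume first that all $q_i>0$. We may also assume that there is at least one claim. By (C.1), each active claim has a positive marginal, so every round of Definition 3 has finite weight. The final measure $\xi$ is admissible because (4) is linear, and it satisfies $\xi(e\in T)=p_e$. We bound its total mass $|\xi|$.

*Step 1: empty allocations.* A claim active in the last round is active in all rounds. Summing (C.1) over the rounds gives $\xi(T=\emptyset)\le1$.

*Step 2: three ranges of spending.* We have

$$
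\int_0^{1/2}\big\{\xi(c(T)>b)+\xi(c(T)>1-b)\big\}\,db=\int c(T)\,d\xi=\sum_ep_ec_e\le\beta.
$$

We can therefore fix $b\in(0,1/2)$ such that $Q=\xi(c(T)>b)$ and $z=\xi(c(T)>1-b)$ satisfy

$$Q+z\le2\beta. \tag{C.3}$$

Call a round *early* if some active claim costs at most $b$, and *late* otherwise. The early rounds come first. Write $\xi=\xi'+\xi''$ for the early and late parts, and put

$$
a=\xi'(c(T)\le b),\quad m=\xi'(b<c(T)\le1-b),\quad u=\xi''(b<c(T)\le1-b).
$$

Then $Q=m+u+z$. A nonempty allocation costing at most $b$ occurs only in an early round. Step 1 thus gives

$$|\xi|\le1+a+Q. \tag{C.4}$$

*Step 3: cheap claims.* If there is an early round, some claim $e$ with $c_e\le b$ is active in all early rounds. Summing (C.2) with $y=1-b$ gives $p_e\ge\xi'(e\in T)\ge p_e(a+m)/\kappa$. Hence

$$a+m\le\kappa. \tag{C.5}$$

This also holds if there is no early round. Put $\alpha=a/\kappa\in[0,1]$.

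*Step 4: intermediate claims.* Let $\mathcal E$ be the set of claims that cost at most $1-b$ and are active in some late round. Let $\lambda=\sum_{e\in\mathcal E}p_e$. Each $e\in\mathcal E$ costs more than $b$ and is active in every early round. By (C.2) with $y=b$, the event

$$\Omega_e=\{e\in T,\ c(T)-c_e\le b\}$$

has $\xi'(\Omega_e)\ge p_e\alpha$.

On $\Omega_e$, claim $e$ is the only member of $T$ costing more than $b$. These events are therefore disjoint, and they lie in $\{c(T)>b\}$. Consequently,

$$\lambda\alpha\le m+z.$$

Every allocation counted in $u$ contains a claim from $\mathcal E$. For such a claim, $\xi''(e\in T)=p_e-\xi'(e\in T)\le p_e(1-\alpha)$. Consequently,

$$u\le\lambda(1-\alpha).$$

The two inequalities give $\alpha u\le(1-\alpha)(m+z)$, that is, $\alpha Q\le m+z$. Substituting $m\le\kappa-a$ from (C.5) yields

$$a\le\kappa\,\frac{\kappa+z}{\kappa+Q}. \tag{C.6}$$

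*Step 5: the total.* If $Q\le\beta$, then $a+Q\le\kappa+\beta$ by (C.5). Otherwise $Q\in[\beta,2\beta]$, and (C.3) and (C.6) give

$$
a+Q\le Q-\kappa+\frac{2\kappa(\kappa+\beta)}{\kappa+Q}.
$$

The right side is convex in $Q$. It equals $\kappa+\beta$ at $Q=\beta$, and $2\beta+\kappa^2/(\kappa+2\beta)$ at $Q=2\beta$. By (C.4), $|\xi|\le1/\Lambda_\kappa(\beta)$.

Multiply $\xi$ by $\Lambda_\kappa(\beta)$ and put the remaining probability on the empty allocation. The result is admissible and has marginals $\Lambda_\kappa(\beta)p_e$, so Lemma 2 applies.

Finally, suppose some applicants with a single claim have $p_i=1$. Replace these labels by $1-\varepsilon$, which preserves $\kappa$ and the bound $\beta$. There are finitely many allocations, so the resulting probability measures converge along a subsequence as $\varepsilon\to0$. Both (4) and the marginal identities pass to the limit. ∎

### C.3 The upper bound

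*Proof of Theorem 2(ii).* We use two rosters, and in each let $\gamma$ be the timing floor of an arbitrary rule. Both begin with an applicant $0$ who is always eligible and has a small cost $\varepsilon$.

*First roster.* She is followed by $n$ applicants with cost one and label $p=(\beta-\varepsilon)/n$. At most one applicant can be treated. In a fixed order, the last applicant can be treated only if nobody else was, so

$$\gamma\le1-\gamma-(n-1)p\gamma.$$

As $n\to\infty$ and $\varepsilon\to0$, the resulting bound on $\gamma$ tends to $1/(2+\beta)$.

*Second roster.* Applicant $0$ is followed by $n$ middle applicants with cost $1/2+\varepsilon$ and label $p$. A final applicant has cost one and label $\varepsilon$. Choose $p$ so that $np(1/2+\varepsilon)=\beta-2\varepsilon$. Remove names as in Appendix B.3. Let $E$ be the event that applicant $0$ is treated, and put $w=\mathbb P(E)\ge\gamma$.

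Make a middle applicant the mover. For $0\le j\le n-1$, let $g_j$ be her conditional treatment probability after applicant $0$ and $j$ other middle applicants. At most one middle applicant can be treated. Lemma B.2 with $R_0=1$ therefore gives a stopping time with

$$
\mathbb E[g_\tau\mathbf 1_E]\le wG,\qquad G=G_{n-1}(1)=\frac1{1+(n-1)p}.
$$

For any fixed $j$, the mover may use $\tau$ on $E$ and enter at $j$ on $E^c$. The floor implies

$$\mathbb E[g_j\mathbf 1_{E^c}]\ge\gamma-wG.$$

Now take the fixed order in which she is the last middle applicant. The probability that $E^c$ occurs and a middle applicant is treated is

$$p\sum_{j=0}^{n-1}\mathbb E[g_j\mathbf 1_{E^c}]\ge np(\gamma-wG).$$

The final applicant needs an untouched budget. Since $npG\le1$ and $w\ge\gamma$,

$$
\gamma\le1-w-np(\gamma-wG)\le1-np\gamma-\gamma(1-npG).
$$

Thus $\gamma\le1/(2+np-npG)$. As $n\to\infty$ and $\varepsilon\to0$, the denominator tends to $1+2\beta+1/(1+2\beta)$. The smaller of the two limiting bounds is $\Lambda(\beta)$. ∎

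### C.4 Several budgets

*Proof of Proposition 2.* On arrival, shortlist each applicant independently with probability $\vartheta=\min\{1,k/B\}(1-2m/k)$. Let $C_i\in[0,1]^d$ be her consumption vector if she is eligible and shortlisted, and zero otherwise. Write $L_i$ for its law. For a set $U$ of applicants, let

$$\Phi_U(y)=\mathbb P\Big(\sum_{i\in U}C_i\le y\Big),$$

with the inequality taken coordinatewise. Omit the subscript for the whole roster. Each coordinate of the total has mean at most $k-2m$. Bernstein's inequality and a union bound give

$$\Phi((k-m)\mathbf 1)\ge1-de^{-m^2/(2k)}\ge\tfrac12.$$

Draw $K$ uniformly from $\{k-m+1,\dots,k\}$ and open an account $y=K\mathbf 1$. When $U$ is the waiting set, define $g=\Phi_U(y-\mathbf 1)/\Phi_U(y)\in[0,1]$. If $i$ arrives next, the probability measure

$$
\tilde L_i(dc)=L_i(dc)\,\frac{\Phi_{U\setminus i}(y-c)}{\Phi_U(y)}
$$

dominates $gL_i$, because $\Phi_{U\setminus i}(y-c)\ge\Phi_U(y-\mathbf 1)$.

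With probability $g$, charge $C_i$ to the account and treat her if she is eligible and shortlisted. Otherwise, refuse her and charge an independent draw from $(\tilde L_i-gL_i)/(1-g)$. The charge has law $\tilde L_i$, so $\Phi_U(y)$ stays positive and the account stays nonnegative. Actual consumption never exceeds the charge, so all budgets hold.

The conditional mean of the next value of $g$ is

$$
\int L_i(dc)\,\frac{\Phi_{U\setminus i}(y-c-\mathbf 1)}{\Phi_U(y)}=g.
$$

As in Theorem 1(i), the rule is timing-proof at level $\vartheta\,\mathbb Eg_0$. The arithmetic–geometric mean inequality gives

$$
\mathbb Eg_0=\frac1m\sum_{j=0}^{m-1}\frac{\Phi((k-j-1)\mathbf 1)}{\Phi((k-j)\mathbf 1)}\ge\left(\frac{\Phi((k-m)\mathbf 1)}{\Phi(k\mathbf 1)}\right)^{1/m}\ge2^{-1/m}\ge1-\frac1m.\qquad∎
$$

## D Proof for Section 5

*Proof of Corollary 1.* (i) Conditional on the training sample, $\hat h$ is fixed and its labels and costs are known, so the implementation results apply. Neither the schedule nor the rule uses potential outcomes. Hence $A_i$ is independent of $(Y_i(0),Y_i(1))$ given $X_i$, and

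$$\mathbb E[A_i\{Y_i(1)-Y_i(0)\}]=\gamma(\hat h)\mu_{s_i}(\hat h).$$

(ii) The inverse-propensity scores are unbiased and lie in $[-1/\eta,1/\eta]$. Hoeffding's inequality and a union bound over environments and rules give, with probability at least $1-\delta$,

$$\max_h|\hat J(h)-J(h)|\le\frac n\eta\sqrt{\frac{2\log(2S|\mathcal H|/\delta)}N}.$$

Since $0\le\gamma(h)\le1$, the empirical maximizer loses at most twice this amount.

(iii) By Lemma B.1, it suffices to show that $\ell=1-\Theta_k(k)$ satisfies $(k+3)\ell^2\le1$. For $k=1,2,3$, the values $\ell=1/2,\ 2/5,\ 9/26$ do so. For $k\ge4$,

$$\frac1\ell\ge2+\frac{k-1}k+\frac{(k-1)(k-2)}{k^2}>3.$$

Let $V$ be a $\mathrm{Poisson}(k)$ variable conditioned on $V\le k$. Then $\mathbb P(V=k)=\mathbb P(V=k-1)=\ell$, so $\mathbb EV=k(1-\ell)$ and $\mathbb E[V(V-1)]=k^2(1-2\ell)$. Therefore

$$0\le\operatorname{Var}V=k(1-\ell)-k^2\ell^2.$$

It follows that $(k+3)\ell^2\le k\ell^2+\ell\le1$. ∎
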